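# The Exact Redundancy Order of Markov and Context-Tree Codes on Piecewise i.i.d. Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vellambi, Cameron and Hutter proved that the Krichevsky–Trofimov (KT) code of order $k_n$ has redundancy $o(n)$ almost surely on piecewise i.i.d. data, provided that $k_n\to\infty$ and $k_n=o(\log n)$. We determine this redundancy up to constant factors, for all orders simultaneously, whenever the letter probabilities are positive and the pieces do not all have the same law. This gives a necessary and sufficient condition on $k_n$. We also prove that context tree weighting (CTW) has redundancy $\Theta(n^\gamma/\sqrt{\log n})$ almost surely, with an explicit $\gamma\in(0,1)$. No mixture of KT context trees improves on this order, even if its weights depend on the source. For almost every source, the best single Markov order is worse by a power of $n$. Finally, we settle the questions of worst-case and uniform universality left open in that work.

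## 1 Introduction

Suppose that several unrelated files are concatenated and passed to a compressor that predicts each symbol from the few symbols before it. The compressor has no model of a file boundary, but a long context may reveal which file it is reading. We ask how much this indirect way of recognizing the files costs.

For a single i.i.d. source, the KT estimator has logarithmic redundancy [1]. Codes that model the boundaries explicitly, such as those of Merhav [2] and Willems [3], keep the redundancy logarithmic for a fixed number of i.i.d. pieces. Markov KT codes and CTW [4, 5] were designed for stationary data. Nevertheless, Vellambi, Cameron and Hutter [6] showed that the $k_n$-KT code is almost surely universal for piecewise i.i.d. sources if $k_n\to\infty$ and $k_n=o(\log n)$, and deduced the same for CTW. To our knowledge, theirs is the strongest earlier result on these codes in this setting. It gives no lower bound, and it leaves open whether the convergence is uniform in the source or holds for all sequences.

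Three other lines of work are relevant. Jacquet [7] and Jacquet, Milioris and Szpankowski [8] found the growth rate $n^\gamma/\sqrt{\log n}$, with the same exponent as ours, when counting the words common to two random strings. Csiszár and Shields [9] showed that the uniform source is exceptional for high-order KT codes, and it is exceptional here too. Sharan et al. [10] bounded the loss of short-window predictors by an entropy-averaging argument, which we adapt for our worst-case bound.

This paper replaces the $o(n)$ guarantee of [6] by matching upper and lower bounds. The main difficulty is a lower bound that holds almost surely, for arbitrary mixtures of trees of unbounded depth, with no loss of logarithmic factors.

Section 2 defines the codes and the exponents. Section 3 states and proves the main theorem and its consequences, using four lemmas that are proved in Section 4.

## 2 Notation and Problem Setup

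The alphabet $\mathcal A$ has $d\ge2$ letters, $\Delta_d$ is the set of distributions on it, and $u$ is the uniform distribution. Logarithms are natural. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy. The symbols $c,C$ denote positive constants that may depend on the source and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

**Definition 1.** An *$m$-piece source* with parameters $\theta_1,\dots,\theta_m\in\Delta_d$ outputs the concatenation $X$ of $m$ independent pieces. Piece $\ell$ consists of the first $n$ symbols of an i.i.d. process with law $\theta_\ell$. We write $N=mn$, $P$ for the law of $X$, and $p_\ell(s)=\prod_t\theta_{\ell,s_t}$ for a string $s$. The source is *regular* if the $\theta_\ell$ are not all equal and all $\theta_{\ell,a}$ are at least some $\delta>0$.

### 2.1 The KT Estimator and Tree Mixtures

Let $\nu$ be the Dirichlet$(\frac12,\dots,\frac12)$ law. For a vector $\mathsf C$ of letter counts with total $|\mathsf C|$, put
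$$p_\lambda(\mathsf C)=\prod_a\lambda_a^{\mathsf C_a},\qquad P_{KT}(\mathsf C)=\int p_\lambda(\mathsf C)\,\nu(d\lambda).$$
Adding a letter $a$ multiplies $P_{KT}(\mathsf C)$ by
$$\frac{\mathsf C_a+1/2}{|\mathsf C|+d/2}\in\Big[\frac1{2|\mathsf C|+d},\,1\Big].\tag{1}$$
For $|\mathsf C|\ge1$ and every $\theta$, the standard bound is $\log(p_\theta(\mathsf C)/P_{KT}(\mathsf C))\le\frac{d-1}2\log|\mathsf C|+\log d$; see [1] and [6, Thm. 1]. Hence, for all $\mathsf C$,
$$\log\frac{p_\theta(\mathsf C)}{P_{KT}(\mathsf C)}\le d\log(1+|\mathsf C|).\tag{2}$$

A *tree* is a finite set $T$ of strings, called leaves, such that every left-infinite sequence has exactly one suffix in $T$. The proper suffixes of leaves are the *internal nodes*. There are $(|T|-1)/(d-1)$ of them.

**Definition 2.** Let $\mathsf C_s(x)$ count the letters of $x$ that immediately follow an occurrence of $s$. Put
$$P_T(x)=d^{-b}\prod_{s\in T}P_{KT}(\mathsf C_s(x)),$$
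where $b$ is the number of positions whose past has no suffix in $T$. A *tree mixture* is $Q=\sum_Tw(T)P_T$, where $w$ is a probability distribution on trees.

The $k$-KT code is $P_{\mathcal A^k}$. Infinite-depth CTW is the mixture in which $w(T)$ has a factor $1/d$ for each internal node and a factor $1-1/d$ for each leaf. For $d=2$ these are the usual weights. The only property of them that we use is $\log(1/w(T))\le|T|\log(2d)$.

### 2.2 Problem Statement

We seek the almost-sure order of the redundancy $\rho_Q=\log(P(X)/Q(X))$. For a regular source and a pair with $\theta_i\ne\theta_j$, define
$$\chi_{ij}=-\min_{0\le t\le1}\log\sum_a\theta_{i,a}^t\theta_{j,a}^{1-t},\qquad
\gamma_{ij}=\min\Big\{\alpha+\beta:\ \alpha,\beta\ge0,\ \sum_a\theta_{i,a}^\alpha\theta_{j,a}^\beta\le1\Big\}.$$
The first is the Chernoff information. Let $\chi=\min\chi_{ij}$ and $\gamma=\max\gamma_{ij}$ over all such pairs. Then $\chi>0$, and Lemma 3 shows that $0<\gamma<1$. Also define
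$$L_\ell(n,k)=\begin{cases}\sum_{s\in\mathcal A^k}\log(1+np_\ell(s)),&\theta_\ell\ne u,\\[2pt] d^k\log(1+n^2d^{-2k}),&\theta_\ell=u.\end{cases}$$
For $\theta_\ell\neq u$, this is nondecreasing in $k$, because $\log(1+x)$ is subadditive.

## 3 Main Result

**Theorem 1 (Main theorem).** *Fix a regular source. Each of the following holds almost surely for all sufficiently large $n$, with constants that depend only on the source.*

*(a) Simultaneously for all $k\ge1$,*
$$\rho_{k\text{-}KT}\asymp F(n,k):=\frac{ne^{-\chi k}}{\sqrt k}+\sum_{\ell=1}^mL_\ell(n,k).$$

*(b) CTW satisfies*
$$\rho_{CTW}\asymp\frac{n^\gamma}{\sqrt{\log n}}.$$

*(c) Any given sequence of tree mixtures $Q_n$ satisfies $\rho_{Q_n}\ge c\,n^\gamma/\sqrt{\log n}$. The weights may depend on $n$ and on the source, but not on the data.*

The two terms in (a) have different origins. A context that occurs in two different pieces forces a compromise between their laws, and this gives the first term. Each context also has a parameter to be learned, and this gives the second. A tree can balance these costs on each branch separately, by extending a context only while two different pieces are expected to contain it. There are $\Theta(n^\gamma/\sqrt{\log n})$ such contexts. For the converse, we show that on average a mixture pays a constant for each of them, whether or not it extends them.

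**Proof.** Put $K=\lceil6\delta^{-1}\log n\rceil$, so that $(1-\delta)^K\le n^{-6}$. Throughout, $n$ is large. Call an event *likely* if it fails with probability $O(n^{-3})$, uniformly in $k$ and in the mixture weights. We use $O(\log n)$ likely events for each $n$. By the Borel–Cantelli lemma, almost surely they all hold for large $n$. We write $f\lesssim g$ if the event $f\le C(g+\log^2n)$ is likely.

**Step 1: Removing the boundaries.** Let $E$ be the event that all length-$K$ substrings of $X$ are distinct. Two given windows agree with probability at most $(1-\delta)^K$, even if they overlap, as one sees by revealing the later window letter by letter. Thus $E$ is likely.

Let $T\wedge K$ be $T$ truncated at depth $K$. On $E$ we have $P_T(X)=P_{T\wedge K}(X)$, since every position affected by the truncation receives probability $1/d$ under both trees.

Call the first $K$ positions of a piece its *head* and the rest its *core*. For $|s|\le K$, let $N_\ell(s)$ be the number of core positions of piece $\ell$ preceded by $s$. Let $\mathsf C_s^\circ$ count the letters at such positions, over all pieces. Let $P^\circ$ be the source probability of the cores. For trees of depth at most $K$, and for an arbitrary tree mixture, put respectively
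$$P_T^\circ=\prod_{s\in T}P_{KT}(\mathsf C_s^\circ),\qquad Q^\circ=\sum_Tw(T)P^\circ_{T\wedge K}.$$
There are $mK$ head positions, so $\delta^{mK}\le P/P^\circ\le1$. By (1), also $(2N+d)^{-mK}\le P_T/P_T^\circ\le1$. Therefore, on $E$,
$$\big|\rho_Q-\log(P^\circ/Q^\circ)\big|\le C\log^2n.\tag{3}$$
Given the heads, $P_T^\circ$ is a sequential code for the cores. Its value does not depend on the order in which the pieces are read, so we may choose that order freely.

Errors of order $\log^2n$ are negligible in (b) and (c). They are also negligible in (a), because $F(n,k)\ge n^c$ for all $k$. To see this, take $k_0=\lfloor\kappa\log n\rfloor$ with $\kappa=\min\{1/(2\chi),1/\log(1/\delta)\}$. For $k\le k_0$, the first term of $F$ is at least $\sqrt{n/k_0}$. For $k\ge k_0$, a nonuniform piece has $L_\ell(n,k)\ge L_\ell(n,k_0)\ge d^{k_0}\log2$.

For $k\ge K$ we have $F(n,k)\asymp n$, and on $E$ the $k$-KT and $K$-KT probabilities agree. It therefore suffices to prove (a) for $k\le K$.

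**Step 2: The upper bounds.** Let $\ell(s)$ maximize $p_\ell(s)$, and put
$$p_*(s)=p_{\ell(s)}(s),\qquad r(s)=\max_{\theta_i\ne\theta_j}\min\{p_i(s),p_j(s)\},\qquad V_s=\sum_{\ell:\ \theta_\ell\ne\theta_{\ell(s)}}N_\ell(s).$$
Fix a tree $T$ of depth at most $K$. Leaf $s$ contributes at most
$$\log\frac{p_{\theta_{\ell(s)}}(\mathsf C_s^\circ)}{P_{KT}(\mathsf C_s^\circ)}+V_s\log\frac1\delta\tag{4}$$
to $\log(P^\circ/P_T^\circ)$. Every $\ell$ counted in $V_s$ has $p_\ell(s)\le r(s)$. Applying Lemma 1(i) to each piece gives, for any fixed $T'\subseteq T$,
$$\sum_{s\in T}V_s\lesssim\sum_{s\in T}nr(s),\qquad\sum_{s\in T'}\log(1+|\mathsf C_s^\circ|)\lesssim\sum_{s\in T'}\log(1+np_*(s)).\tag{5}$$
Together with (2), this yields
$$\log(P^\circ/P_T^\circ)\lesssim\sum_{s\in T}\big[nr(s)+\log(1+np_*(s))\big].\tag{6}$$

For (b), take the tree whose internal nodes are the strings with $nr(s)\ge1$. Its depth is at most $K$, and its leaves have $nr(s)<1$. At an internal node $s$, with $i=\ell(s)$, some $j$ with $\theta_j\ne\theta_i$ satisfies $np_i(s)\ge np_j(s)\ge1$. Charge each leaf to its parent. Then both $|T|$ and the right side of (6) are at most
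$$C\sum_{\theta_i\ne\theta_j}\ \sum_{s:\ np_i(s)\ge1,\ np_j(s)\ge1}\big(1+\log(np_i(s))\big)\le\frac{Cn^\gamma}{\sqrt{\log n}},$$
by Lemma 3. Since $P_{CTW}\ge(2d)^{-|T|}P_T$, the upper bound in (b) follows.

For (a), take $T=\mathcal A^k$. Lemma 4 gives $\sum_sr(s)\le Ce^{-\chi k}/\sqrt k$. If no piece is uniform, or if $d^k\le n$, then (6) is already the required bound.

In the remaining case, use the second bound in (5) only for the leaves with $\theta_{\ell(s)}\ne u$. At any other leaf, the first term of (4) vanishes when $|\mathsf C_s^\circ|\le1$, so it is at most $C(|\mathsf C_s^\circ|-1)_+$. These terms sum to at most $C(Y+\sum_sV_s)$. Here $Y$ counts the core positions of uniform pieces whose length-$k$ context has occurred earlier in $X$.

Given $X_{1:t-k-1}$, such a position $t$ is counted with probability at most $Nd^{-k}$. Split the positions into residue classes modulo $k$. By successive conditioning, the count $Y'$ in a class of $n'$ positions satisfies $\mathbb Ee^{Y'}\le\exp(2n'Nd^{-k})$. Markov's inequality and a union bound show that $Y\le2N^2d^{-k}+4k\log n$ is likely. A uniform piece has $L_\ell(n,k)\asymp n^2d^{-k}$ when $d^k>n$, so the upper bound in (a) follows.

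**Step 3: Splitting the prior.** For a sequential code for the cores, define its *error* by
$$\mathcal E=\sum_t\|\theta^{(t)}-\hat\theta^{(t)}\|_\infty^2,$$
where $\theta^{(t)}$ is the true law at core position $t$ and $\hat\theta^{(t)}$ is the code's prediction. Lemma 2 states that for any finite family of codes $Q_z$, and any probability vector $\pi$, it is likely that
$$\log(P^\circ/Q_z)\ge\mathcal E_z-2\log(1/\pi_z)-6\log n\quad\text{for all }z.\tag{7}$$

To force errors, partition $\Delta_d$ into convex sets $B$, discarding those of measure zero. Then $P_{KT}$ is the average, with weights $\nu(B)$, of the Bayes mixtures with priors $\nu(\cdot\mid B)$. Each prediction of such a mixture is a posterior mean. It therefore lies in the closure of $B$, whatever the data.

In particular, let $\varepsilon=\|\theta_i-\theta_j\|_\infty=|\theta_{i,a}-\theta_{j,a}|>0$. The hyperplane $\lambda_a=(\theta_{i,a}+\theta_{j,a})/2$ divides $\Delta_d$ into two *halves*. Each half is at distance at least $\varepsilon/2$ from one of $\theta_i,\theta_j$. So a leaf $s$ whose prior is restricted to either half contributes at least
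$$\tfrac14\varepsilon^2\min\{N_i(s),N_j(s)\}\tag{8}$$
to the error.

**Step 4: The lower bound in (a).** Put $R=\log(P^\circ/P^\circ_{\mathcal A^k})$. By (7), $R\ge-6\log n$ is likely. Fix a piece $\ell$, read it first, and write $x_s=np_\ell(s)$ for $s\in\mathcal A^k$.

*First visits.* The prediction at the first visit to a context is $u$. If $\theta_\ell\ne u$, then (7) for a single code and Lemma 1(ii) give
$$\sum_s\min\{1,x_s\}\lesssim R.\tag{9}$$

*Frequent contexts.* Now let $\theta_\ell$ be arbitrary, and let $S=\{s:x_s\ge2\}$. For $s\in S$, put $v_s=(\log x_s)/x_s$ and $\tau_s=x_s/8$. Fix a letter $a$. At each $s\in S$, split the prior into the slab $|\lambda_a-\theta_{\ell,a}|\le\sqrt{v_s}$ and its two sides. The density of $\lambda_a$ is bounded on $[\delta/2,1-\delta/2]$, so the slab has mass at most $C\sqrt{v_s}\le Cx_s^{-1/4}$.

This gives $P^\circ_{\mathcal A^k}=\sum_z\nu_zQ_z\le3^{|S|}\max_z\nu_zQ_z$, where $z$ chooses one part for each $s\in S$ and $\nu_z$ is the product of their masses. Choosing the slab at $s$ adds at least $\frac14\log x_s-C$ to $\log(1/\nu_z)$. Choosing a side adds at least $v_sN_\ell(s)$ to $\mathcal E_z$. Since $v_s\tau_s=\frac18\log x_s$, both amounts are at least
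$$v_s\tau_s-v_s(\tau_s-N_\ell(s))_+-C.$$
Apply (7) with uniform $\pi$, and Lemma 1(iii) with $\eta=1/2$. It is then likely that
$$R\ge\frac1{16}\sum_{s\in S}\log x_s-C|S|-C\log^2n.\tag{10}$$
If $\theta_\ell\neq u$, we have $|S|\le\sum_s\min\{1,x_s\}$ and $L_\ell\le2\sum_s\min\{1,x_s\}+\sum_{s\in S}\log x_s$. So (9) and (10) give $L_\ell\lesssim R$.

*Uniform pieces.* Let $\theta_\ell=u$ and $x=nd^{-k}$. If $x$ exceeds a sufficiently large constant $x_0$, then (10) alone gives $L_\ell\lesssim R$.

If $x\le x_0$, Lemma 1(ii) makes it likely that the core of the first half of the piece contains at least $cn$ distinct contexts. Condition on that half, and apply Lemma 1(ii) to the second half with this set of contexts. It is likely that at least $cnx-C\log^2n$ contexts are visited twice. At a second visit, KT assigns probability $3/(d+2)\ne1/d$ to the letter seen before. Hence (7) gives $L_\ell\le nx\lesssim R$.

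*Shared contexts.* Choose a pair with $\chi_{ij}=\chi$. Put $y_s=n\min\{p_i(s),p_j(s)\}$, and now let $S=\{s\in\mathcal A^k:y_s\ge1\}$ and $\tau_s=y_s/8$. Split the prior into halves at each $s\in S$. Then $P^\circ_{\mathcal A^k}$ is at most the largest of the resulting $2^{|S|}$ codes. Observe that
$$\min\{N_i(s),N_j(s)\}\ge\tau_s-(\tau_s-N_i(s))_+-(\tau_s-N_j(s))_+.$$
Apply (7) with uniform $\pi$, then (8), then Lemma 1(iii) with $v_s=1$ and $\eta=1/4$. This gives $\sum_{s\in S}y_s\lesssim R+C|S|$.

One of $\theta_i,\theta_j$ is nonuniform, so (9) gives
$$|S|+\sum_{s\notin S}y_s=\sum_s\min\{1,y_s\}\lesssim R.$$
Thus $\sum_sy_s\lesssim R$. By Lemma 4, this completes (a).

**Step 5: The lower bound for every mixture.** Take a pair with $\theta_i\ne\theta_j$, labelled so that $\zeta=\|\theta_i-u\|_\infty>0$, and read piece $i$ first. Put $\varepsilon=\|\theta_i-\theta_j\|_\infty$. In this step, up to (12), constants depend only on $d,m,\delta,\zeta$.

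Let $A\ge16/\delta$ be a constant to be chosen, and assume $n\varepsilon^2\ge A$. Let $S$ be the tree whose internal nodes are the strings satisfying
$$n\varepsilon^2\min\{p_i(s),p_j(s)\}\ge A.$$
Its depth is at most $K$. Put $\tau=\delta A/(8\varepsilon^2)\ge2$. Every leaf of $S$ has $np_i(s),np_j(s)\ge8\tau$.

Call a leaf *good* if $N_i(s),N_j(s)\ge\tau/2$, and let $b$ be the number of other leaves. Lemma 1(iii), with $v_s=1$ and $\eta=1/\tau$, makes it likely that
$$b\le C_1|S|/A+C_1\log^2n,\tag{11}$$
where $C_1$ does not depend on $A$.

For a tree $T$ of depth at most $K$, let $U(T)$ be the set of its leaves that are internal nodes of $S$. Group the trees in $Q^\circ$ by the value $U$ of $U(T)$. For a group of positive weight, choose one half of the prior at each node of $U$, and call this choice $\sigma$. For $z=(U,\sigma)$, let $Q_z$ be the normalized mixture over the group, with the priors at $U$ restricted according to $\sigma$. Then $Q^\circ$ is a convex combination of the $Q_z$, so $Q^\circ\le\max_zQ_z$.

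Call $s\in S$ *covered* if it has a suffix in $U$. Let $g_1$ and $g_0$ be the numbers of covered and uncovered good leaves. Each prediction of $Q_z$ is a convex combination of the predictions of its components. We bound the error on two disjoint sets of positions.

- Suppose $s$ is good and uncovered. At a position preceded by $s$, every tree in the group uses a leaf that has $s$ as a suffix. At the first visit to $s$, all these trees therefore predict $u$. This visit lies in piece $i$, so it contributes $\zeta^2$.
- At a node of $U$, every tree in the group uses the same half, so (8) applies. The counts at this node are the sums of the counts at the leaves of $S$ below it.

It follows that
$$\mathcal E_z\ge\zeta^2g_0+\frac{\varepsilon^2\tau}8g_1=\zeta^2g_0+\frac{\delta A}{64}g_1.$$

Set $\omega=\log(16/\zeta^2)$ and take $\pi_z\propto e^{-\omega|U|}$. Since $S$ has at most $|S|$ internal nodes, the normalizing sum is at most $(1+2e^{-\omega})^{|S|}$. Distinct nodes of $U$ cover disjoint nonempty sets of leaves, so $|U|\le g_1+b$. Hence
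$$2\log(1/\pi_z)\le2\omega(g_1+b)+\zeta^2|S|/4.$$
Choose $A$ so large that $\delta A/64\ge\zeta^2+2\omega$ and $(\zeta^2+2\omega)C_1/A\le\zeta^2/4$. Since $g_0+g_1=|S|-b$, inequality (7) gives, for all $z$ at once,
$$\log(P^\circ/Q_z)\ge\tfrac34\zeta^2|S|-(\zeta^2+2\omega)b-6\log n.$$
By (3) and (11), it is likely that
$$\rho_Q\ge\tfrac12\zeta^2|S|-C\log^2n.\tag{12}$$

Now choose a pair with $\gamma_{ij}=\gamma$. Lemma 3 with $M=n\varepsilon^2/A$ shows that $S$ has at least $cn^\gamma/\sqrt{\log n}$ internal nodes, and hence at least that many leaves. This proves (c) and the lower bound in (b). ∎

The first consequence replaces the sufficient condition of [6] by an exact one.

**Corollary 1.** *For a regular source, $\rho_{k_n\text{-}KT}/n\to0$ almost surely if and only if all of the following hold:*

1. *$k_n\to\infty$;*
2. *$(\log n-k_nH(\theta_\ell))/\sqrt{k_n}\to+\infty$ for each nonuniform piece;*
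3. *$|\log n-k_n\log d|\to\infty$ if some piece is uniform.*

**Proof.** The first term of $F$ is $o(n)$ exactly when $k_n\to\infty$. For a nonuniform piece, $L_\ell/n=\mathbb Eg(np_\ell(Z_{1:k_n}))$, where $Z$ is i.i.d. with law $\theta_\ell$ and $g(x)=\log(1+x)/x$ decreases from $1$ to $0$. This tends to zero exactly when $\log n+\log p_\ell(Z_{1:k_n})\to\infty$ in probability. The summands have positive variance, so the central limit theorem gives condition 2. For a uniform piece, $L_\ell/n=\log(1+x^2)/x$ with $x=nd^{-k_n}$, which gives condition 3. ∎

The second consequence separates CTW from every single order, even one chosen after seeing the data.

**Corollary 2.** *Suppose a regular source has a pair attaining $\gamma$ such that $\theta_i,\theta_j$ are nonuniform and $\prod_a\theta_{i,a}\ne\prod_a\theta_{j,a}$. For $m\ge2$, this holds for Lebesgue-almost every source. Then there is $\eta>0$ such that, almost surely for large $n$,*
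$$\min_{k\ge1}\rho_{k\text{-}KT}\ge n^\eta\rho_{CTW}.$$

**Proof.** Take $q$ and $\mu$ from Lemma 3. Then $H(q)=\gamma\mu$ and $D(q\|\theta_i)=D(q\|\theta_j)=(1-\gamma)\mu$. The hypothesis on the products implies $q\neq u$.

We claim that for some $\ell\in\{i,j\}$ there is $q'$ with $H(q')>H(q)$ and $D(q'\|\theta_\ell)<D(q\|\theta_\ell)$. Suppose not. Then, for each $\ell\in\{i,j\}$, a convex combination of the gradients of $H$ and $-D(\cdot\|\theta_\ell)$ along the simplex vanishes at $q$. This says that $q\propto\theta_\ell^{t_\ell}$ with $t_\ell\in[0,1]$. As $q\ne u$, we obtain $\theta_\ell\propto q^{y_\ell}$ with $y_\ell\ge1$, and
$$D(q\|\theta_\ell)=(y_\ell-1)H(q)+\log\sum_aq_a^{y_\ell}.$$
The right side is strictly increasing for $y_\ell\ge1$. Equality of the two divergences then forces $\theta_i=\theta_j$, which proves the claim.

Counting strings of a type that converges to $q'$ gives
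$$L_\ell(n,\lfloor\kappa\log n\rfloor)\ge n^{\min\{\kappa H(q'),\,1-\kappa D(q'\|\theta_\ell)\}-o(1)}.$$
The minimum exceeds $\gamma$ at $\kappa=1/\mu$, and hence at some $\kappa<1/\mu$. By monotonicity, this bound covers all $k\ge\kappa\log n$.

Jensen's inequality with weights $q$ gives $\chi\le\chi_{ij}\le(1-\gamma)\mu$. For $k<\kappa\log n$ we therefore have $ne^{-\chi k}\ge n^{1-(1-\gamma)\mu\kappa}$, and this exponent also exceeds $\gamma$. Now apply Theorem 1. ∎

We next answer the two open questions in [6]. The upper bounds here also allow zero probabilities and unequal piece lengths.

**Theorem 2.** *(a) For any $\theta_1,\dots,\theta_m\in\Delta_d$, any piece lengths with sum $N$, any $k\ge1$ and every $x\in\mathcal A^N$,*
$$\rho_{k\text{-}KT}(x)\le\frac{N\log m}{k+1}+d^{k+1}\log(1+Nd^{-k})+mk\log(2N+d).$$

*(b) For fixed $m\ge2$ and pieces of length $n$, the supremum of $\rho_{CTW}(x)$ over sources and sequences is $\Theta(n/\log n)$. No sequence of tree mixtures achieves a smaller order.*

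**Proof.** (a) Extend each piece periodically. Choose one of the $N$ positions uniformly, let $J$ be its piece, and let $Z_{0:k}$ be the window ending there in the periodic extension. This is a segment of a stationary process, both unconditionally and given $J$. Therefore
$$H(Z_k\mid Z_{0:k-1})\le\frac{H(Z_{0:k})}{k+1}\le\frac{\log m}{k+1}+H(Z_0\mid J)\le\frac{\log m}{k+1}-\frac{\log P(x)}N.$$
Let $\tilde{\mathsf C}_s$ be the counts formed with the periodic contexts. By (2) and concavity,
$$-\sum_{s\in\mathcal A^k}\log P_{KT}(\tilde{\mathsf C}_s)\le NH(Z_k\mid Z_{0:k-1})+d^{k+1}\log(1+Nd^{-k}).$$
The periodic and actual contexts differ at no more than $mk$ positions. By (1), deleting these positions cannot decrease the KT product. Restoring them as the actual code treats them costs at most $\log(2N+d)$ each.

(b) For the upper bound, use (a) with $k=\lfloor\frac12\log_dN\rfloor$ and add the cost $d^k\log(2d)$ of the tree.

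For the lower bound, fix a positive nonuniform $\theta_1$. Obtain $\theta_2=\dots=\theta_m$ from it by moving mass $\varepsilon=(\log n)^{-1/2}$ between two letters. Then $\delta$ and $\zeta$ can be held fixed in Step 5. Each leaf of the tree $S$ there has $\min\{p_1(s),p_2(s)\}<A/(n\varepsilon^2)$. Refining $S$ to depth $K$ and applying Cauchy–Schwarz, we get
$$\frac{A|S|}{n\varepsilon^2}\ge\sum_{s\in\mathcal A^K}\min\{p_1(s),p_2(s)\}\ge\frac12\Big(\sum_a\sqrt{\theta_{1,a}\theta_{2,a}}\Big)^{2K}\ge\frac12(1-C\varepsilon^2)^{2K}\ge c.$$
By (12), $\rho_Q\ge cn/\log n$ with probability tending to one. ∎

Three remarks put these results in context.

- Theorem 2(a) contains the main theorem of [6], for all sources and in the wider range $k_n\to\infty$, $d^{k_n}=o(n)$. Indeed, the upper bound is then $o(n)$, while $\mathbb E[Q/P]\le1$ and Borel–Cantelli give $\rho_Q\ge-2\log n$ eventually. By Corollary 1, universality over the class fails when $m\ge2$ and $d^{k_n}\asymp n$.
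- For the orders $k_n=o(\log n)$ used in [6], Theorem 1(a) gives redundancy $n^{1-o(1)}$. The polynomial rate asserted in passing in [6, (30)] therefore cannot hold for those orders, although the theorem there remains correct. By contrast, for the binary pieces $(0.1,0.9)$ and $(0.9,0.1)$, CTW has exponent $\gamma=\log2/\log(10/3)\approx0.576$.
- Theorem 1 determines orders of growth, but not leading constants. Sources with zero probabilities are covered only by Theorem 2.

## 4 Auxiliary Results

The first lemma controls the counts of overlapping contexts. It uses the following inequality of Boucheron, Lugosi and Massart [11]. Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be a function of all but the $j$th. If $0\le Z-Z_j\le K$ and $\sum_j(Z-Z_j)\le Z$, then for $y>0$,
$$\mathbb P(|Z-\mathbb EZ|\ge y)\le2\exp\Big(-\frac{y^2}{K(2\mathbb EZ+2y/3)}\Big).\tag{13}$$

**Lemma 1.** *Fix a piece $\ell$ and a nonrandom set $S$ of strings of length at most $K$, none a suffix of another. Write $x_s=np_\ell(s)$ and $N_s=N_\ell(s)$. Each statement below is likely, with sums over $S$ and constants depending only on $\delta$.*

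*(i) For $\varphi(y)=y$ or $\varphi(y)=\log(1+y)$,*
$$\sum\varphi(N_s)\le C\sum\varphi(x_s)+C\log^2n.$$

*(ii) We have*
$$\sum\min\{1,N_s\}\ge c\sum\min\{1,x_s\}-C\log^2n.$$
*This also holds for either half of the piece, with its own head removed.*

*(iii) For nonrandom $v_s\in[0,1]$, $\tau_s\in[0,x_s/8]$ and $\eta\in(0,1)$,*
$$\sum v_s(\tau_s-N_s)_+\le C|S|+\eta\sum v_s\tau_s+C\eta^{-1}\log^2n.$$

**Proof.** Cut the core into consecutive blocks of length $K$, the last possibly shorter. Write $N_s=N_s'+N_s''$ for the counts in odd and even blocks. Contexts in distinct blocks of the same parity involve disjoint sets of symbols. For large $n$, the mean $e_s=\mathbb EN_s'$ lies in $[x_s/4,x_s]$.

Occurrences of $s$ at distance $h\ge|s|$ are independent. At distance $1\le h<|s|$, they occur jointly with probability at most $p_\ell(s)(1-\delta)^h$. Hence
$$\operatorname{Var}N_s'\le2e_s/\delta.\tag{14}$$

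Let $Z=\sum\varphi_s(N_s')$, where each $\varphi_s$ is concave, nondecreasing and 1-Lipschitz, with $\varphi_s(0)=0$. Define $Z_j$ by omitting the counts from the $j$th odd block. A position is counted for at most one $s$, so $0\le Z-Z_j\le K$. Concavity gives $\varphi_s(y)-\varphi_s(y-y')\le(y'/y)\varphi_s(y)$ for $0\le y'\le y$ and $y>0$, so $\sum_j(Z-Z_j)\le Z$. By (13), with probability at least $1-2n^{-4}$,
$$|Z-\mathbb EZ|\le\eta\,\mathbb EZ+12\eta^{-1}K\log n.\tag{15}$$
The same holds for the even blocks.

Part (i) follows from (15), Jensen's inequality and subadditivity of $\varphi$.

For (ii), the second-moment inequality and (14) give
$$\mathbb P(N_s'\ge1)\ge\frac{e_s}{e_s+2/\delta}\ge c\min\{1,x_s\}.$$
Apply (15) with $\varphi_s(y)=\min\{1,y\}$ and $\eta=1/2$. For half a piece, the only change is that $e_s\ge x_s/8$.

For (iii), we have $\tau_s\le e_s/2$. Chebyshev's inequality and (14) give $\mathbb E(\tau_s-N_s')_+\le4/\delta$. Apply (15) with $\varphi_s(y)=v_s\min\{y,\tau_s\}$, and use $N_s\ge N_s'$. ∎

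The next lemma is a standard Hellinger martingale bound. Its use with restricted priors follows an idea from Bayesian consistency theory; see Walker [12].

**Lemma 2.** *Inequality (7) holds with probability at least $1-n^{-3}$.*

**Proof.** For distributions $\theta,\hat\theta$, Cauchy–Schwarz gives
$$\sum_a\sqrt{\theta_a\hat\theta_a}\le\sqrt{1-\tfrac14\|\theta-\hat\theta\|_1^2}\le\exp\big(-\tfrac12\|\theta-\hat\theta\|_\infty^2\big).$$
Condition on the heads and then successively on the core symbols. This shows that $\mathbb E[\sqrt{Q_z/P^\circ}\,e^{\mathcal E_z/2}]\le1$. By Markov's inequality, with probability at least $1-n^{-3}$,
$$\sum_z\pi_z\sqrt{Q_z/P^\circ}\,e^{\mathcal E_z/2}\le n^3.$$
Each term is then at most $n^3$, and taking logarithms gives (7). ∎

The exponent and the logarithmic correction in the next lemma are those found analytically in [7, 8]. We give a direct proof of the weighted version that we need.

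**Lemma 3.** *Let $\theta_i\ne\theta_j$ be positive, and let $(\alpha,\beta)$ attain $\gamma_{ij}$. Then $\alpha,\beta>0$ and $\gamma_{ij}<1$. The vector $q_a=\theta_{i,a}^\alpha\theta_{j,a}^\beta$ is a distribution, and*
$$\mu:=-\sum_aq_a\log\theta_{i,a}=-\sum_aq_a\log\theta_{j,a},\qquad H(q)=\gamma_{ij}\mu.$$
*Let $I(M)$ be the set of all strings with $p_i(s),p_j(s)\ge1/M$. For large $M$,*
$$\frac{cM^{\gamma_{ij}}}{\sqrt{\log M}}\le|I(M)|\le\sum_{s\in I(M)}\big(1+\log(Mp_i(s))\big)\le\frac{CM^{\gamma_{ij}}}{\sqrt{\log M}}.$$

**Proof.** The constraint defining $\gamma_{ij}$ holds strictly at $(\frac12,\frac12)$, so $\gamma_{ij}<1$. On either axis it requires $\alpha+\beta\ge1$, so $\alpha,\beta>0$. At the minimum the constraint is an equality, and the Lagrange condition equates the two expressions for $\mu$. The formula for $H(q)$ follows.

Put $\xi_a=(-\log\theta_{i,a},-\log\theta_{j,a})$ and $W(s)=\sum_t\xi_{s_t}$. Then
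$$q(s):=\prod_tq_{s_t}=e^{-\alpha W_1(s)-\beta W_2(s)}.\tag{16}$$
Some two vectors $\xi_a,\xi_b$ are linearly independent. Otherwise $\theta_j$ would be a coordinatewise power of $\theta_i$, and hence equal to it.

Let $Y(t)=\sum_{a'}\Pi_{a'}(t)\xi_{a'}$, where the $\Pi_{a'}$ are independent Poisson processes of rates $q_{a'}$. Then $\mathbb EY(t)=(\mu t,\mu t)$. The holding times of $Y$ have mean one, so for $B\subseteq\mathbb R^2$,
$$G(B):=\sum_{s:\,W(s)\in B}q(s)=\int_0^\infty\mathbb P(Y(t)\in B)\,dt.$$

*Upper bound.* Let $B$ be a unit square with sides parallel to the axes. Given the other counts, only boundedly many values of $(\Pi_a(t),\Pi_b(t))$ put $Y(t)$ in $B$. Each has probability at most $C/(1+t)$. Thus, uniformly in $B$,
$$\mathbb P(Y(t)\in B)\le C/(1+t).\tag{17}$$

Suppose the right edge of $B$ is at $x\ge0$ and $|x-\mu t|\ge2$. Write $Y(t)$ as the sum of two independent copies of $Y(t/2)$. If $Y(t)\in B$, the first coordinate of one copy deviates from its mean by at least $|x-\mu t|/4$. Apply Chebyshev's inequality to that copy and (17) to the other. This gives
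$$\mathbb P(Y(t)\in B)\le C/(x-\mu t)^2.$$
Integrate (17) over $|x-\mu t|\le2\sqrt{1+x}$, and the last bound elsewhere. We obtain $G(B)\le C/\sqrt{1+x}$.

Put $h=\log M$. Cover $[0,h]^2$ by the unit squares with upper right corners $(h-y,h-y')$, for integers $0\le y,y'\le h$. By (16), the sum in the lemma is at most
$$CM^{\gamma_{ij}}\sum_{y,y'}\frac{(2+y)e^{-\alpha y-\beta y'}}{\sqrt{1+h-y}}\le\frac{CM^{\gamma_{ij}}}{\sqrt h},$$
where we used $1+h\le(1+y)(1+h-y)$.

*Lower bound.* Choose $h_0$ so that every square of side $h_0$ meets the lattice $\mathbb Z\xi_a+\mathbb Z\xi_b$. Let $B=[h-h_0,h]^2$ and $|\mu t-h|\le\sqrt h$. With probability at least $1/2$, all counts other than $\Pi_a(t),\Pi_b(t)$ are within $C\sqrt h$ of their means.

Given such counts, some integer value of $(\Pi_a(t),\Pi_b(t))$ puts $Y(t)$ in $B$. By linear independence, this value is within $O(\sqrt h)$ of $(q_at,q_bt)$. By Stirling's formula, it has probability at least $c/h$. Integrating over $t$ gives $G(B)\ge c/\sqrt h$. Finally, (16) gives $|I(M)|\ge e^{\gamma_{ij}(h-h_0)}G(B)$. ∎

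**Lemma 4.** *For positive $\theta_i\ne\theta_j$ and all $k\ge1$,*
$$\sum_{s\in\mathcal A^k}\min\{p_i(s),p_j(s)\}\asymp\frac{e^{-\chi_{ij}k}}{\sqrt k}.$$

**Proof.** The Bahadur–Rao theorem [13] implies the following. If $Z_1,Z_2,\dots$ are i.i.d., take finitely many values, and satisfy $\mathbb EZ_1<0$ and $\mathbb P(Z_1>0)>0$, then
$$\mathbb P(Z_1+\dots+Z_k\ge0)\asymp k^{-1/2}\Big(\min_t\mathbb Ee^{tZ_1}\Big)^k.$$
Apply this to the two log-likelihood ratios. Both $p_i\{s:p_j(s)\ge p_i(s)\}$ and $p_j\{s:p_i(s)\ge p_j(s)\}$ have the stated order. The sum in the lemma lies between the first of these and their total. ∎
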